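# Sharp limits on counting Gaussian concepts using a fixed number of label values

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interpretable classifier should report how many concepts lie behind its predictions. CLAP (Taeb et al., 2022) aims to find this number from as few as two label values, in a model with conditionally independent Gaussian concepts and an arbitrary continuous injective decoder. We determine how far this aim can be achieved at finite accuracy, for each fixed number $m$ of label values. Every such model, however many concepts it has, is within Kullback–Leibler divergence $\varepsilon$ of one with $O(\log(1/\varepsilon))$ concepts if $m=2$, and with $O((\log(1/\varepsilon)/\log\log(1/\varepsilon))^{m-1})$ concepts if $m\ge3$. Both orders are optimal. In particular, with two equally likely labels, certifying $k$ concepts takes $e^{\Omega(k)}$ images in every noiseless model, even when an accurate classifier is supplied. The proof also shows that every Gaussian quadratic polynomial is within Kolmogorov distance $\varepsilon$ of one in $O(\log(1/\varepsilon))$ variables.

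## 1 Introduction

Imagine that a clinic fits a concept-based model to images $X$ and diagnoses $Y$. The fit is excellent, and only a handful of the latent features respond to the diagnosis. A physician will be tempted to conclude that the disease has a handful of independent visible effects. Would the data have looked any different if it had a thousand?

Taeb et al. (2022) give a framework in which this question is precise. Gaussian *core* features, or concepts, depend on the label. Gaussian *style* features do not, and an unknown decoder turns both into an image. Their method, CLAP, is meant to need only two label values and to select the number of concepts through a sparsity penalty. Its analysis takes place in the infinite data limit.

In that limit the number of concepts is indeed determined, under their heterogeneity assumption and without noise (Proposition 1). We ask what remains with finitely many images or a positive penalty. For $n\ge16$, define

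$$
\kappa_m(n)=\begin{cases}\log n,& m=2,\\[2pt] (\log n/\log\log n)^{m-1},& m\ge3.\end{cases}
$$

Throughout, $m$ is fixed, and decoders need only be continuous and injective. Our contributions are as follows.

1. Every model can be imitated to accuracy $\varepsilon$ with $O(\kappa_m(1/\varepsilon))$ concepts. The bound does not depend on the true number of concepts, their parameters, the decoder or the noise (Theorem 1).
2. An explicit noiseless example shows that this order cannot be improved (Theorem 2).
3. Given $n$ noiseless images with equally likely labels and a polynomially accurate classifier, the largest number of concepts that can be certified is $\Theta(\kappa_m(n))$. The impossibility holds at every model (Theorem 3).

### 1.1 Related work

Table 1 lists the closest approximation results that we know of.

| Work | Object and distance | Size sufficient for error $\varepsilon$ |
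|---|---|---|
| De et al. (2013) | Gaussian quadratic polynomial, Kolmogorov | $\tilde O(\varepsilon^{-4})$ variables |
| Jones (2026) | normalized Gaussian quadratic polynomial, Wasserstein | $O(\varepsilon^{-2})$ variables |
| Diakonikolas et al. (2016) | sum of categorical vectors, total variation | polylogarithmically many *distinct* summands |
| Corollary 2 | Gaussian quadratic polynomial, Kolmogorov | $O(\log(1/\varepsilon))$ variables |
| Theorems 1 and 2 | Gaussian concept model, KL | $\Theta(\kappa_m(1/\varepsilon))$ concepts |

*Table 1: Comparison with earlier results. De et al. also give an efficient algorithm, which we do not.*

**Identifiability.** Khemakhem et al. (2020) and Kong et al. (2022) identify $k$ changing latent variables from $2k+1$ sufficiently varied environments. Buchholz et al. (2023) use one intervention per Gaussian latent variable. Like Taeb et al., Shrestha and Fu (2025) allow two environments and treat unknown dimensions through sparsity. All of these works match distributions exactly. We do not use the identifiability theorem of Taeb et al., which fails as stated (Supp. Mat. Sec. B).

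**Finite samples.** Lee et al. (2026) study few environments with a linear decoder. Jiang (2026) gives a worst-case lower bound by varying source means under a fixed decoder. Our bound changes the decoder and applies to every true model. We formulate certification as one-sided inference, following Donoho (1988).

**Moment matching.** Our closest technical predecessor is Diakonikolas et al. (2016), whose covering numbers for Poisson multinomial distributions have an exponent of the same shape as $\kappa_m$. We borrow their use of Taylor expansions of the log Fourier transform, and of Cauchy estimates for the converse. Their sparse approximations may repeat a summand arbitrarily often. For us each repetition would be another concept, and Lemma 1 is the step that avoids this.

**Other tools.** We also use Carathéodory's theorem as in cubature (Tchakaloff, 1957), maximum-volume bases (Awerbuch and Kleinberg, 2004), Hellinger transforms (Le Cam, 1986), ranks of moment matrices (Lindsay, 1989), and the approximation of couplings by diffeomorphisms (Brenier and Gangbo, 2003).

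## 2 Modeling concepts and their number

Labels take values in $\{0,\dots,d\}$, where $d=m-1\ge1$. A *model* is specified by

$$
X=f(Z_c,Z_s)+\xi,\qquad (Z_c,Z_s)\mid Y=y\ \sim\ \mathcal N\!\left(\begin{pmatrix}\mu_y\\ \mu\end{pmatrix},\begin{pmatrix}D_y&0\\0&\Sigma\end{pmatrix}\right).
$$

The covariances are positive definite and $D_y$ is diagonal. The decoder $f$ is continuous and injective, and the noise $\xi$ is independent of everything else. The *number of concepts* is $\dim Z_c$. We write $\mathbb P_y$ for the law of $X$ given $Y=y$. Positive constants $c,C$ depend only on $m$ unless stated otherwise, and may change from line to line.

A model is *noiseless* if $\xi=0$. It is *heterogeneous* if, for some labels $y,\tilde y$, the diagonal entries of $D_yD_{\tilde y}^{-1}$ are distinct and different from one. This is Assumption 1.2 of Taeb et al.

**Proposition 1** (the population determines the count). *If a noiseless heterogeneous model has $k$ concepts, then every noiseless model with the same laws $\mathbb P_y$ has at least $k$ concepts.*

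To describe a single concept, standardize it to be $\mathcal N(0,1)$ under label $0$. Under label $y\ge1$, write its precision as $1-a_y$ and its mean as $b_y/(1-a_y)$. The concept is then a pair $(a,b)\in\mathbb R^d\times\mathbb R^d$, and the pair $(0,0)$ is a style feature.

For any pair $(a,b)$ and $t\in\mathbb C^d$ with $\operatorname{Re}(t\cdot a)<1$, a Gaussian integral gives

$$
\mathbb E_{z\sim\mathcal N(0,1)}\exp\big(t\cdot[\tfrac12a(z^2-1)+bz]\big)=\exp G_{a,b}(t),
$$

where

$$
G_{a,b}(t)=-\tfrac12\log(1-t\cdot a)-\tfrac12\,t\cdot a+\Phi_{a,b}(t),\qquad \Phi_{a,b}(t)=\frac{(t\cdot b)^2}{2(1-t\cdot a)}. \tag{1}
$$

When $|t\cdot a|<1$,

$$
G_{a,b}(t)=\sum_{j\ge2}\Big[\frac{(t\cdot a)^j}{2j}+\frac12(t\cdot b)^2(t\cdot a)^{j-2}\Big]. \tag{2}
$$

For a family of pairs we put $G=\sum_iG_{a_i,b_i}$. With $e_y$ the standard basis vectors, the log-likelihood ratio of label $y$ against label $0$ is

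$$
\ell_y(z)=\sum_i\big[\tfrac12a_{iy}(z_i^2-1)+b_{iy}z_i\big]-G(e_y). \tag{3}
$$

## 3 Imitating many concepts with few

### 3.1 Discarding concepts and its shortcomings

One might simplify a model by deleting weak concepts and retuning the variances of the others. In general this gives only polynomial accuracy. Call a model *centered* if $\mu_y$ does not depend on $y$.

**Proposition 2** (variances alone compress poorly). *Let $m=2$. For every $K\ge1$ there is a centered noiseless model with $2K$ concepts such that every centered noiseless model with at most $K$ concepts has $\max_y\mathrm{TV}(\mathbb P_y,\mathbb P'_y)\ge cK^{-4}$.*

So an exponentially accurate imitation may need changes of mean that the true model does not have.

### 3.2 Exchanging changes of variance for changes of mean

We would like to preserve many Taylor coefficients of $G$ using few pairs. Carathéodory's theorem would do this if pairs could carry arbitrary nonnegative weights. Scaling $b$ does reweight $\Phi_{a,b}$, but the rest of (1) always has weight one. The way around this is the identity

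$$
\frac{\partial}{\partial u}G_{ua,0}=u\,\Phi_{ua,a}. \tag{4}
$$

To first order, shrinking a concept's change of variance can be offset by giving it a change of mean. The new term can then be reweighted.

**Lemma 1** (exact reduction). *Consider any finite family of pairs with $\|a_i\|_\infty<1$, and let $J\ge2$. There is a family of fewer than $\binom{J+d}{d}$ pairs $(a'_j,b'_j)$ whose function $G'$ has the same Taylor polynomial of degree $J$ as $G$, and the same values at $e_1,\dots,e_d$. Each $a'_j$ equals $ua_i$ for some $i$ and some $u\in[0,1]$.*

The proof is in Supp. Mat. Sec. A.1.

### 3.3 Theoretical guarantees

**Theorem 1** (every model is close to one with few concepts). *For every model with $m$ label values and every $0<\varepsilon\le1/16$, there is a heterogeneous model with at most $C\kappa_m(1/\varepsilon)$ concepts such that*

$$
\max_y\mathrm{KL}(\mathbb P_y\,\|\,\mathbb P'_y)\le\varepsilon .
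$$

*The new model has the same noise and the same total latent dimension. Its decoder is $f\circ g$ for a smooth diffeomorphism $g$ of the latent space.*

**Theorem 2** (the order is optimal). *For every integer $q\ge2$ there is a noiseless heterogeneous model with $k=q^{m-1}$ concepts and identity decoder such that every noiseless model with fewer than $k/3$ concepts satisfies*

$$
\max_y\mathrm{TV}(\mathbb P_y,\mathbb P'_y)\ge\exp\big(-Cq\,[1+(m-2)\log q]\big).
$$

*The competing model may have any number of style features.*

The proofs are in Supp. Mat. Secs. A.2 and A.3. In Theorem 2, take $q$ to be a small multiple of $\kappa_m(1/\varepsilon)^{1/(m-1)}$ and apply Pinsker's inequality. Together with Theorem 1, this shows that the least number of concepts sufficient to imitate every model within divergence $\varepsilon$ is $\Theta(\kappa_m(1/\varepsilon))$ as $\varepsilon\to0$.

## 4 Consequences: what a concept learner can report

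In this section, models are noiseless and labels are equally likely.

**Certifying concepts.** Let $\eta(x)$ be the vector of label probabilities given $X=x$, and fix $\gamma>0$. A learner receives $n$ independent labelled images. It also receives a fixed map $\hat\eta$ from images to probability vectors, which is *admissible* if

$$
\mathbb E\|\hat\eta(X)-\eta(X)\|_1\le n^{-\gamma}.
$$

Supplying $\hat\eta$ separates the difficulty of counting from that of classification. The learner outputs a number $\hat k$. It is *honest* if, for every model and every admissible $\hat\eta$, the probability that $\hat k$ exceeds the number of concepts is at most $1/10$.

**Theorem 3** (the number of certifiable concepts). *The following hold for all large $n$, with constants depending only on $m$ and $\gamma$.*

*(a) For every honest learner and every model, $\hat k\le C\kappa_m(n)$ with probability at least $4/5$, even when $\hat\eta=\eta$.*

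*(b) There are an honest learner and a heterogeneous model, depending on $n$, such that for every admissible $\hat\eta$ we have $\hat k\ge c\kappa_m(n)$ with probability at least $9/10$.*

Thus certifying $k$ concepts requires $e^{\Omega(k)}$ images if $m=2$, and $\exp(\Omega(k^{1/(m-1)}\log k))$ images if $m\ge3$. Part (a) includes models whose classes overlap substantially, such as centered models with all variance ratios $1+O(k^{-1/2})$.

**Penalizing concepts.** Give a candidate model its exact encoder and its own Bayes classifier. The two evidence bounds in CLAP then equal $\log p'(X,Y)$ and $\log p'(X\mid Y)$. Their expected sum falls short of its value at the truth by $\frac2m\sum_y\mathrm{KL}(\mathbb P_y\|\mathbb P'_y)$.

**Corollary 1.** *Let $0<\lambda\le1/16$. Whatever the true model, a candidate with $k'$ concepts that minimizes*

$$
\frac2m\sum_y\mathrm{KL}(\mathbb P_y\|\mathbb P'_y)+\lambda k'
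$$

*over all models to within $\lambda$ has $k'\le C\kappa_m(1/\lambda)$.*

The theoretical penalty of Taeb et al. also charges for style features. Under that penalty, the imitation in Theorem 1 costs no more than the truth, and its objective is at most $2\varepsilon$ below the truth's.

**Quadratic polynomials.** The same reduction gives a statement that does not involve labels.

**Corollary 2.** *Let $0<\varepsilon\le1/2$. Every polynomial of degree at most two in independent standard Gaussians is within Kolmogorov distance $\varepsilon$ of such a polynomial in $O(\log(1/\varepsilon))$ variables, with the same mean and variance. The implied constant is absolute.*

These results are proved in Supp. Mat. Sec. A.4.

## 5 Future outlook

Our constants depend on $m$, so the bounds say nothing when the number of label values is comparable to the number of concepts. It remains open how fast $m$ must grow for polynomially many images to suffice. We also do not control the derivatives of $g$ in Theorem 1. Quantitative restrictions on the decoder may permit faster counting, and Theorem 3 shows that continuity and injectivity do not.

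### References

- B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.
- Y. Brenier and W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. Partial Differential Equations* 16, 2003.
- S. Buchholz, G. Rajendran, E. Rosenfeld, B. Aragam, B. Schölkopf and P. Ravikumar. Learning linear causal representations from interventions under general nonlinear mixing. *NeurIPS*, 2023.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
- A. De, I. Diakonikolas and R. Servedio. Deterministic approximate counting for degree-2 polynomial threshold functions. arXiv:1311.7105, 2013.
- I. Diakonikolas, D. Kane and A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. *STOC*, 2016.
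- D. Donoho. One-sided inference about functionals of a density. *Ann. Statist.* 16, 1988.
- A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12, 1999.
- Y. Jiang. Finite-sample analysis of nonlinear independent component analysis: sample complexity and identifiability bounds. arXiv:2604.08850, 2026.
- C. Jones. Regularity lemma for Gaussian polynomials. arXiv:2610.16180, 2026.
- I. Khemakhem, D. Kingma, R. Monti and A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020.
- L. Kong et al. Partial identifiability for domain adaptation. *ICML*, 2022; arXiv:2306.06510.
- L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
- I. Lee, T. Jin and B. Aragam. Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.
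- B. Lindsay. Moment matrices: applications in mixtures. *Ann. Statist.* 17, 1989.
- S. Shrestha and X. Fu. Content-style learning from unaligned domains: identifiability under unknown latent dimensions. *ICLR*, 2025.
- A. Taeb, N. Ruggeri, C. Schnuck and F. Yang. Provable concept learning for interpretable predictions using variational autoencoders. arXiv:2204.00492, 2022.
- V. Tchakaloff. Formules de cubatures mécaniques à coefficients non négatifs. *Bull. Sci. Math.* 81, 1957.

---

# Supplementary Material

## A Proofs of the theoretical results

### A.1 Proof of Lemma 1: exact reduction

Let $T$ be the linear map that records a function's Taylor coefficients of degrees $2,\dots,J$ and its values at $e_1,\dots,e_d$. It takes values in $\mathbb R^\nu$, where $\nu=\binom{J+d}{d}-1$. If the family has $N$ pairs, define

$$
F(u,w)=\sum_{i=1}^N T\,G_{u_ia_i,\,w_i},\qquad u\in[0,1]^N,\quad w\in(\mathbb R^d)^N .
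$$

This map is smooth because $\|a_i\|_\infty<1$. For $0<\delta\le1$, minimize

$$
\|F(u,w)-TG\|^2+\delta\sum_iu_i. \tag{5}
$$

The original family gives the value $\delta N$. The coefficient of $t_y^2$ recorded in $F$ is $\sum_i(\frac14u_i^2a_{iy}^2+\frac12w_{iy}^2)$. Hence minimizers exist and are bounded uniformly in $\delta$.

Fix a minimizer. By Carathéodory's theorem for cones, $\sum_iT\Phi_{u_ia_i,w_i}$ is a nonnegative combination of at most $\nu$ of its summands. Since $\Phi_{a,\sqrt s\,w}=s\Phi_{a,w}$, we can rescale the $w_i$ so that at most $\nu$ are nonzero, without changing $F$ or $u$. The result is still a minimizer.

We claim that $w_i=0$ now implies $u_i=0$. If not, replace $(u_i,0)$ by $(u_i-s,\sqrt{su_i}\,a_i)$ for small $s>0$. By (4), $F$ changes by

$$
-\int_{u_i-s}^{u_i}v\,T\Phi_{va_i,a_i}\,dv+su_i\,T\Phi_{(u_i-s)a_i,a_i}=O(s^2).
$$

So (5) changes by $-\delta s+O(s^2)$, which contradicts minimality.

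Thus at most $\nu$ pairs $(u_i,w_i)$ are nonzero, and $\|F-TG\|^2\le\delta N$. Let $\delta\to0$ along a convergent subsequence on which the set of nonzero indices is fixed. The limit is the required family. ∎

### A.2 Proof of Theorem 1: imitating an arbitrary model

We use three lemmas, which are proved after the theorem. For a family of pairs, let $\phi_y(s)=\mathbb E_y e^{\mathrm i s\cdot\ell}$ be the characteristic function of the vector (3) under label $y$.

**Lemma 2.** *Let $0<r\le1/8$ and $L,B\ge1$. Suppose that $\|a_i\|_\infty,\|b_i\|_\infty\le r$ for all $i$, and that $\sum_i(|a_i|^2+|b_i|^2)\le B$. Then there is a family of at most*

$$
C\Big[\frac{L}{r^2}+\Big(1+\frac{L}{\log(1/(2r))}\Big)^d\Big] \tag{6}
$$

*pairs with $\|a'_j\|_\infty\le r$, $\sum_j|b'_j|^2\le B$, and*

$$
\max_y\sup_{s\in\mathbb R^d}|\phi_y(s)-\phi'_y(s)|\le CBe^{-L}.
$$

*Moreover, $G'$ and $G$ have the same quadratic part and the same values at $e_1,\dots,e_d$.*

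**Lemma 3.** *Let $U,U'$ be random vectors in $\mathbb R^d$ whose characteristic functions differ everywhere by at most $\zeta\in(0,1]$. If $\psi$ is $1$-Lipschitz and $|\psi|\le1$, then*

$$
|\mathbb E\psi(U)-\mathbb E\psi(U')|\le C(1+\mathbb E|U'|)\,\zeta^{1/(2d+1)}.
$$

For laws $P_y$ with densities $p_y$, write $\bar P=\frac1m\sum_yP_y$ and $\eta_y=p_y/\sum_{v}p_{v}$.

**Lemma 4.** *Let $(P_y)$ and $(P'_y)$ be nondegenerate Gaussian laws on $\mathbb R^N$, $N\ge2$. Suppose that the law of $\eta$ under $\bar P$ and the law of $\eta'$ under $\bar P'$ are at $1$-Wasserstein distance less than $\omega$. Then there is a smooth diffeomorphism $h$ of $\mathbb R^N$ with $h_\#\bar P=\bar P'$ such that, for all $y$,*

$$
\mathrm{KL}(h_\#P_y\|P'_y)\le m\sqrt\omega\,\|1-\log\eta'_y\|_{L^2(\bar P')}.
$$

**Proof of Theorem 1.** Let $L$ be a sufficiently large constant multiple of $\log(1/\varepsilon)$. Set $r=1/8$ if $m=2$, and $r=L^{-1/4}/8$ if $m\ge3$. Let $K\ge L$ be the bound (6), rounded up. If $m=2$, then $K=O(L)$. If $m\ge3$, then $K=O(L^{3/2}+(L/\log L)^d)$. In both cases $K\le C\kappa_m(1/\varepsilon)$.

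*Step 1: cluster the labels and set aside strong concepts.* Let $p_{iy}$ be the density of concept $i$ under label $y$, and let

$$
\delta_i(y,v)^2=1-\int\sqrt{p_{iy}p_{iv}}
$$

be the squared Hellinger distance. Given a set $I$ of concepts, join labels $y$ and $v$ if $\sum_{i\in I}\delta_i(y,v)^2\le L$. Call the connected components *clusters*. The square root of this sum satisfies the triangle inequality. Therefore

$$
\sum_{i\in I}\delta_i(y,v)^2\le m^2L\ \text{ within a cluster},\qquad
\prod_{i\in I}\int\sqrt{p_{iy}p_{iv}}\le e^{-L}\ \text{ across clusters}. \tag{7}
$$

Start with all concepts in $I$, and fix a small constant $c_0$. Remove every $i$ with $\delta_i(y,v)>c_0r$ for some two labels in a common cluster. Recompute the clusters and repeat.

By (7), each round removes at most $CL/r^2$ concepts. Clusters can only merge, and if none merge there is nothing further to remove. So the process stops within $m$ rounds, having removed at most $CK$ concepts. These are kept unchanged in the new model.

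If now $|I|\le K+1$, the original model already has at most $CK$ concepts. We then take $g$ to be the identity and perturb the variances slightly to make the model heterogeneous. Assume instead that $|I|>K+1$, and let $P_y$ be the law of the concepts in $I$.

*Step 2: compress within each cluster.* In a cluster $A$, choose a reference label and standardize the concepts with respect to it. This does not affect the law of the likelihood ratios. The affinity $\int\sqrt{pp'}$ of $\mathcal N(0,1)$ and $\mathcal N(\mu,\sigma^2)$ equals

$$
\Big(\frac{2\sigma}{1+\sigma^2}\Big)^{1/2}\exp\Big(-\frac{\mu^2}{4(1+\sigma^2)}\Big).
$$

Hence a sufficiently small Hellinger distance $\delta$ forces $|\mu|+|\sigma-1|\le C\delta$. For small $c_0$, Lemma 2 therefore applies in dimension $|A|-1$ with $B=CL$. For a singleton cluster we use the empty family.

For $y$ in the $j$th cluster, define a product law $P'_y$ on $\mathbb R^{|I|}$ as follows.

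- The first coordinate is $\mathcal N(j\sqrt{8L},1)$.
- The next $K$ coordinates follow that cluster's compressed family, padded with standard normals.
- The remaining coordinates are standard normal and become style features.

The first coordinate makes affinities across clusters at most $e^{-L}$. All variances lie in $[8/9,8/7]$, and all mean vectors have norm at most $C\sqrt L$. Since only $K+1$ coordinates depend on the label,

$$
\|\log(p'_y/p'_v)\|_{L^2(\bar P')}\le CK\qquad\text{for all }y,v. \tag{8}
$$

*Step 3: compare the posteriors.* Let $\eta^A$ be $\eta$ restricted to $A$, renormalized, and extended by zeros. For $y\in A$ and $v\notin A$, (7) gives

$$
\mathbb E_y\eta_v\le\int\frac{p_yp_v}{p_y+p_v}\le\frac12\int\sqrt{p_yp_v}\le\frac12e^{-L}.
$$

Thus $\mathbb E_y\|\eta-\eta^A\|_1=2\sum_{v\notin A}\mathbb E_y\eta_v\le me^{-L}$. The same bound holds for the primed laws.

The vector $\eta^A$ is the softmax of the log-likelihood ratios within $A$, so it is a Lipschitz function of them. Since $K$ is bounded by a polynomial in $L$, Lemmas 2 and 3 together with (8) give

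$$
|\mathbb E_y\psi(\eta)-\mathbb E'_y\psi(\eta')|\le Ce^{-cL}
$$

for every $1$-Lipschitz $\psi$ on the simplex. Average over $y$ and use Kantorovich–Rubinstein duality. Lemma 4 then applies with $\omega=Ce^{-cL}$. Also,

$$
-\log\eta'_y\le\log m+\sum_v|\log(p'_v/p'_y)|.
$$

By (8), the resulting diffeomorphism satisfies $\mathrm{KL}(h_\#P_y\|P'_y)\le Ce^{-cL}\le\varepsilon/2$.

*Step 4: assemble the model.* Let $g$ act as $h^{-1}$ on the coordinates in $I$ and as the identity on all others. Replace $P_y$ by $P'_y$ and $f$ by $f\circ g$. Given the label, the other coordinates are independent of those in $I$. So the divergence on the whole latent space is still at most $\varepsilon/2$.

This divergence is continuous in the new model's variances, because $h_\#P_y\le m\bar P'$ has finite second moments. A small perturbation of those variances makes the model heterogeneous and keeps the divergence below $\varepsilon$. Applying the decoder and adding noise cannot increase it. ∎

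**Proof of Lemma 2.** Run $M=\lceil32d^2L/r^2\rceil$ rounds of the following selection. Among the remaining vectors $a_i$, choose a basis of their span with maximal volume, and move the corresponding pairs to a set called the *head*. Stop early if no nonzero $a_i$ remains. The pairs left over form the *tail*. By Cramer's rule, each tail vector $a_i$ is a combination of each selected basis with coefficients in $[-1,1]$.

Keep the head, which has at most $dM$ pairs. Apply Lemma 1 to the tail with

$$
J=1+\Big\lceil \frac{L}{\log(1/(2r))}\Big\rceil .
$$

This gives the count (6), the bound on $a'_j$, and the last sentence of the lemma. Define

$$
V(t)=\sum_{\text{tail}}\big(\tfrac12|t\cdot a_i|^2+|t\cdot b_i|^2\big).
$$

The quadratic parts match, so $V$ is the same for the old and new tails. Summing $V(e_y)$ over $y$ and adding the head gives $\sum_j|b'_j|^2\le B$.

It remains to compare characteristic functions. We may assume that $Be^{-L}$ is below a small constant, since otherwise the bound is trivial. Fix $y$ and $s$. Under label $y$, an original concept is $\mathcal N(\mu,\sigma^2)$ with $\sigma^2\in[8/9,8/7]$ and $|\mu|\le1/7$. Its factor in $\phi_y(s)$ has modulus

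$$
(1+\alpha^2)^{-1/4}\exp\Big(-\frac{\beta^2}{2(1+\alpha^2)}\Big),\qquad \alpha=\sigma^2\,s\cdot a_i,\quad\beta=\sigma(s\cdot b_i+\mu\,s\cdot a_i). \tag{9}
$$

*Case 1: some original tail vector has $|s\cdot a_i|>r$.* All $M$ rounds took place, and each selected a vector $a$ with $|s\cdot a|>r/d$. The head is common to both families, so

$$
|\phi_y(s)|,\ |\phi'_y(s)|\le\big(1+r^2/(4d^2)\big)^{-M/4}\le e^{-L}.
$$

*Case 2: all original tail vectors have $|s\cdot a_i|\le r$.* For these pairs, $|\alpha|\le1$ and $\alpha^2+\beta^2\ge c[(s\cdot a_i)^2+(s\cdot b_i)^2]$. So (9) gives $|\phi_y(s)|\le e^{-c_1V(s)}$ for an absolute constant $c_1>0$.

Put $t=e_y+\mathrm is$, with $e_0=0$. By (3),

$$
\phi_y(s)=\exp\Big(G(t)-\sum_{v=1}^dt_vG(e_v)\Big).
$$

The values at $e_v$ match, so $\phi'_y(s)=\phi_y(s)e^{R}$ with $R=G'(t)-G(t)$. In both tails we have $|t\cdot a|\le2r$. The terms of degree at most $J$ in (2) cancel. Summing the other terms gives

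$$
|R|\le2(2r)^{J-1}V(t)\le2e^{-L}(B+V(s)).
$$

Since $Be^{-L}$ is small, $|R|\le1+c_1V(s)/2$. Hence

$$
|\phi_y(s)-\phi'_y(s)|\le e^{-c_1V(s)}|R|e^{|R|}\le Ce^{-L}(B+V(s))e^{-c_1V(s)/2}\le CBe^{-L}.\qquad∎
$$

**Proof of Lemma 3.** Put $R=\zeta^{-1/(2d+1)}$. Consider a $2$-Lipschitz function that is bounded by one and supported in the ball of radius $2R$. Adding independent $\mathcal N(0,R^{-2}\mathrm{Id})$ noise to $U$ or $U'$ changes its expectation by at most $C/R$. By Fourier inversion, the two smoothed densities differ by at most $C\zeta R^d$. So its expectations under $U$ and $U'$ differ by at most $C/R+C\zeta R^{2d}=2C/R$.

Apply this to $\chi(x)=\min\{1,(R+1-|x|)_+\}$ and to $\psi\chi$. Markov's inequality gives $1-\mathbb E\chi(U')\le\mathbb E|U'|/R$. It follows that $1-\mathbb E\chi(U)\le(C+\mathbb E|U'|)/R$. These two bounds control the remaining part $\psi(1-\chi)$. ∎

**Proof of Lemma 4.** Lift a coupling of the posteriors to a coupling $(Z,Z')$ of $\bar P$ and $\bar P'$ with $\mathbb E|\eta(Z)-\eta'(Z')|<\omega$.

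We use the following result of Brenier and Gangbo (2003). For $N\ge2$, every coupling of two uniform laws on the unit cube is a weak limit of laws of $(U,S(U))$, where $U$ is uniform and $S$ is a smooth volume-preserving diffeomorphism of the cube.

The successive conditional distribution functions of a finite Gaussian mixture give a smooth diffeomorphism $\mathbb R^N\to(0,1)^N$ that sends it to the uniform law. Transfer the cited result through these maps. Since the cost $|\eta(z)-\eta'(z')|$ is bounded and continuous, we obtain a smooth diffeomorphism $h$ with

$$
h_\#\bar P=\bar P',\qquad \mathbb E_{\bar P}|\eta-\eta'\circ h|<\omega.
$$

The laws $P_y$ and $(h^{-1})_\#P'_y$ have densities $m\eta_y$ and $m\,\eta'_y\circ h$ with respect to $\bar P$. For $u,v\in(0,1]$,

$$
u\log(u/v)\le|u-v|\,(1-\log v).
$$

This is clear for $u\le v$. For $u>v$, write the left side as $v\log(u/v)+(u-v)\log(u/v)$ and bound each term. Now integrate with $u=\eta_y$ and $v=\eta'_y\circ h$, and apply Cauchy–Schwarz together with $|u-v|^2\le|u-v|$. ∎

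### A.3 Proofs of Theorem 2 and Propositions 1 and 2: models that resist imitation

For $t\in\mathbb C^d$, put $\alpha_y=1/m+t_y$ for $y\ge1$ and $\alpha_0=1/m-\sum_yt_y$. The Hellinger transform of a model is

$$
H(t)=\int\prod_yp_y^{\alpha_y},
$$

where the $p_y$ are densities of the $\mathbb P_y$ with respect to any dominating measure. Let $\rho=1/(4m^2)$ and $\mathbb D_\rho=\{t:\|t\|_\infty\le\rho\}$. On $\mathbb D_{2\rho}$ we have $|\alpha_y-1/m|\le1/(2m)$, and $H$ is holomorphic near this set. We again state the lemmas first.

**Lemma 5.** *(i) For a noiseless model, $H=\exp(\text{affine function}+\sum_iG_{a_i,b_i})$ on $\mathbb D_{2\rho}$, with one real pair per concept. If concept $i$ has precisions $\tau_{iy}$ with average $\bar\tau_i$, then $a_{iy}=(\tau_{i0}-\tau_{iy})/\bar\tau_i$. In a centered model, $b_i=0$.*

*(ii) For any two models, $\sup_{\mathbb D_{2\rho}}|H-H'|\le C\max_y\mathrm{TV}(\mathbb P_y,\mathbb P'_y)^{1/(2m)}$.*

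**Lemma 6.** *For every $q\ge2$ there is a noiseless heterogeneous model with $k=q^d$ concepts, identity decoder and transform $H^\star$, such that every noiseless model with fewer than $k/3$ concepts satisfies*

$$
\sup_{\mathbb D_\rho}|H-H^\star|\ge\Delta_q:=\exp\big(-Cq[1+(d-1)\log q]\big).
$$

**Proof of Theorem 2.** Combine Lemma 6 with Lemma 5(ii). ∎

**Proof of Lemma 5.** A continuous injection between Euclidean spaces is a Borel isomorphism onto its image. So $H$ can be computed in the latent space. There it factors over the concepts, and the style block contributes the factor one.

For one concept,

$$
\prod_yp_y^{\alpha_y}=\Big(\prod_yp_y^{1/m}\Big)\exp\sum_{y\ge1}t_y\log\frac{p_y}{p_0}.
$$

The first factor is a multiple of a Gaussian density with precision $\bar\tau_i$. Standardize that density and apply (1). This proves (i).

For $u,v\ge0$ and $t\in\mathbb D_{2\rho}$, integrating the derivative of $x^{\alpha_y}$ gives

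$$
|u^{\alpha_y}-v^{\alpha_y}|\le\frac{|\alpha_y|}{\operatorname{Re}\alpha_y}\,\big|u^{\operatorname{Re}\alpha_y}-v^{\operatorname{Re}\alpha_y}\big|\le3|u-v|^{\operatorname{Re}\alpha_y}. \tag{10}
$$

Replace the factors of $H$ one at a time, and use Hölder's inequality with exponents $1/\operatorname{Re}\alpha_y$. This yields $|H-H'|\le3\sum_y\|p_y-p'_y\|_1^{\operatorname{Re}\alpha_y}$, which proves (ii). ∎

**Proof of Lemma 6.** *The example.* Put $\theta=\frac12q^{-(d-1)/2}$. For each $j\in\{1,\dots,q\}^d$, let $a_j=\theta j/q$. Take one mean-zero concept for each $j$, with precisions

$$
\tau_{j0}=1+\frac1m\sum_{y\ge1}a_{jy},\qquad\tau_{jy}=\tau_{j0}-a_{jy}\quad(y\ge1).
$$

These precisions average to one and lie within $\theta$ of one. So the pairs in Lemma 5 are $(a_j,0)$. Concept $j$ contributes

$$
\frac12\sum_y\alpha_y\log\tau_{jy}-\frac12\log\sum_y\alpha_y\tau_{jy}=O(\theta^2)
$$

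to $\log H^\star$, because the terms linear in $\tau_{jy}-1$ cancel. As $k\theta^2=q/4$, we get $|H^\star|\ge e^{-Cq}$ on $\mathbb D_\rho$.

It is therefore enough to bound $\Delta=\sup_{\mathbb D_\rho}|H/H^\star-1|$ from below, and we may assume $\Delta\le1/2$. The principal logarithm of $H/H^\star$ is then bounded by $2\Delta$. It differs from $G-G^\star$ by an affine function. Cauchy's estimates give, for the coefficients of $t^\beta$,

$$
|G_\beta-G^\star_\beta|\le2\Delta\rho^{-|\beta|}\qquad(|\beta|\ge2). \tag{11}
$$

*A matrix that counts concepts.* For a polynomial $P=\sum_{|\beta|\ge2}P_\beta x^\beta$, define

$$
\langle P,G\rangle=\sum_{|\beta|\ge2}\frac{2\,\beta!}{(|\beta|-2)!}\,P_\beta G_\beta .
$$

Write $\partial_v$ for the derivative along a constant vector $v$. Then

$$
\langle P,G_{a,b}\rangle=(\partial_aP-P+\partial_b^2P)(a). \tag{12}
$$

To check this, let $P$ be homogeneous of degree $j$. The multinomial theorem gives $\langle P,(t\cdot a)^j\rangle=2j(j-1)P(a)$. Differentiating twice in $a$ along $b$ gives $\langle P,(t\cdot b)^2(t\cdot a)^{j-2}\rangle=2\partial_b^2P(a)$. Now use (2) and Euler's identity $\partial_aP(a)=jP(a)$.

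Let $\Pi_j$ be the tensor-product Lagrange polynomial of the grid, so that $\Pi_j(a_l)=\mathbf 1\{j=l\}$. Put $R_l=x_1^2(x_1-a_{l1})\Pi_l^2$, and define $k\times k$ matrices

$$
A_{jl}=\langle\Pi_jR_l,G\rangle,\qquad A^\star_{jl}=\langle\Pi_jR_l,G^\star\rangle .
$$

By (12), a pair $(a,b)$ contributes to $A_{jl}$ the value at $a$ of

$$
\Pi_j\,(\partial_aR_l+\partial_b^2R_l-R_l)+(\partial_a\Pi_j+\partial_b^2\Pi_j)\,R_l+2\,\partial_b\Pi_j\,\partial_bR_l .
$$

This contribution has rank at most three. The competitor has fewer than $k/3$ concepts, so $A$ is singular.

On the other hand, $R_l$ vanishes on the whole grid, and its gradient vanishes at every grid point except $a_l$. Hence

$$
A^\star_{jl}=a_j\cdot\nabla R_l(a_j)=a_{j1}^3\,\mathbf 1\{j=l\}.
$$

So $A-A^\star$ has operator norm at least $(\theta/q)^3$, and one of its entries has modulus at least $(\theta/q)^3/k$.

*Coefficient bounds.* Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients, which is submultiplicative. The $i$th univariate Lagrange polynomial has norm at most

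$$
\frac{(2q/\theta)^{q-1}}{(i-1)!\,(q-i)!}\le\frac{(4q/\theta)^{q-1}}{(q-1)!}\le(4e/\theta)^q.
$$

Thus $\Pi_jR_l$ has degree at most $J=3dq$ and norm at most $2(4e/\theta)^J$. The weights in the pairing are at most $2J^2$. With (11), this gives

$$
\frac{(\theta/q)^3}{k}\le8J^2\Big(\frac{4e}{\theta\rho}\Big)^J\Delta ,
$$

which is the claimed bound.

Finally, perturb the example's variances to make it heterogeneous. By Lemma 5(ii), a small enough perturbation loses at most half of the separation. ∎

**Proof of Proposition 1.** Restrict to the two labels in the definition of heterogeneity, so that $d=1$. By Lemma 5(i) and (1), the logarithmic derivative of $H$ extends to a rational function. A concept with $a_i\ne0$ contributes residue $-1/2$ at $1/a_i$, since the derivative of the rational function $\Phi_{a_i,b_i}$ has zero residues. A concept with $a_i=0$ contributes no finite pole. So the laws determine $\#\{i:a_i\neq0\}$. In the heterogeneous model this number is $k$. ∎

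**Proof of Proposition 2.** Take $2K$ mean-zero concepts with precisions $1\pm a/2$, where $a=(8K)^{-1/2}$. As in Lemma 6, $|H^\star|\ge c$ on $\mathbb D_\rho$.

In a centered model, the coefficients of $t^2$ and $t^4$ in $G$ are $S_2/4$ and $S_4/8$, where $S_j=\sum_ia_i^j$. With at most $K$ concepts, Cauchy–Schwarz gives $S_2^2\le KS_4$. The example has $S_2^2=1/16$ and $KS_4=1/32$. So one of the two coefficients differs by at least $c/K$. By (11), $\sup_{\mathbb D_\rho}|H-H^\star|\ge c/K$. Lemma 5(ii) completes the proof. ∎

### A.4 Proofs of Theorem 3 and the corollaries

**Proof of Theorem 3(a).** Apply Theorem 1 with $\varepsilon=n^{-2-2\gamma}$. The imitation has at most $C\kappa_m(n)$ concepts. By Pinsker's inequality, the two laws of $(X,Y)$ are within total variation $n^{-1-\gamma}$, and the laws of the whole sample are within $n^{-1/2}$.

Let $p,p'$ be the two marginal densities of $X$. For $n\ge4$,

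$$
\int\|\eta-\eta'\|_1\,p'\le\int\|\eta p-\eta'p'\|_1+\int|p-p'|\le4n^{-1-\gamma}\le n^{-\gamma}.
$$

So the true classifier $\eta$ is admissible for the imitation. By honesty, $\hat k>C\kappa_m(n)$ has probability at most $1/10$ under the imitation. Under the truth its probability is at most $1/10+n^{-1/2}$, which is at most $1/5$ for $n\ge100$. ∎

**Proof of Theorem 3(b).** Since $H(t)=m\,\mathbb E\prod_y\eta_y(X)^{\alpha_y}$, we estimate it by

$$
\hat H(t)=\frac mn\sum_{i=1}^n\prod_y\hat\eta_y(X_i)^{\alpha_y}.
$$

Each product has modulus at most one. By (10) and Jensen's inequality, for every $t\in\mathbb D_{2\rho}$,

$$
\mathbb E|\hat H(t)-H(t)|\le C\big(n^{-1/2}+n^{-\gamma/(2m)}\big).
$$

Cauchy's formula bounds $\sup_{\mathbb D_\rho}|\hat H-H|$ by $2^d$ times the average of $|\hat H-H|$ over the torus $|t_y|=2\rho$. Markov's inequality then gives a threshold $\delta_n=Cn^{-c}$ such that $\sup_{\mathbb D_\rho}|\hat H-H|\le\delta_n$ with probability at least $9/10$. This holds for every model and every admissible $\hat\eta$.

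Choose the largest $q$ with $\Delta_q>2\delta_n$. Then $q^d\ge c\kappa_m(n)$ for large $n$. Let the learner output $\lceil q^d/3\rceil$ if $\sup_{\mathbb D_\rho}|\hat H-H^\star|\le\delta_n$, and $0$ otherwise. Lemma 6 shows that this learner is honest. On the model of that lemma, it outputs $\lceil q^d/3\rceil$ with probability at least $9/10$. ∎

**Proof of Corollary 1.** Theorem 1 with $\varepsilon=\lambda$ bounds the infimum by $2\lambda+C\lambda\kappa_m(1/\lambda)$. Divergences are nonnegative, so $k'\le3+C\kappa_m(1/\lambda)$. ∎

**Proof of Corollary 2.** We may assume that the polynomial $Q$ is not constant. After rotating the variables and applying an affine map to $Q$,

$$
Q=\sum_i\big[\tfrac12a_i(z_i^2-1)+b_iz_i\big],\qquad\sum_i(a_i^2+b_i^2)\le1/64.
$$

Apply Lemma 2 with $d=1$, $r=1/8$, $B=1$ and $y=0$. It gives a polynomial $Q'$ in $O(L)$ variables with the same mean and variance. Since $G(e_1)=G'(e_1)$, the characteristic functions of $Q$ and $Q'$ differ everywhere by at most $Ce^{-L}$. This remains true after rescaling both to variance one.

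The Carbery–Wright inequality states that a Gaussian quadratic polynomial of variance one satisfies $\sup_x\Pr(|Q-x|\le\delta)\le C\sqrt\delta$. Applying Lemma 3 to ramp functions of width $\delta\le1$ therefore bounds the Kolmogorov distance by $C\sqrt\delta+Ce^{-L/3}/\delta$. Take $\delta=c\varepsilon^2$ and $L=C\log(1/\varepsilon)$. ∎

## B Comparison with Taeb et al. (2022)

Lemma 1 and Theorem 1 of Taeb et al. assert that heterogeneity identifies the concepts themselves, up to permutation and scaling. Their proof takes continuous injections that preserve Gaussianity to be linear. This step fails, for reasons familiar from Hyvärinen and Pajunen (1999). Buchholz et al. (2023) give a related obstruction with several environments.

For a concrete example, take three mean-zero concepts whose precision vectors $\tau_0,\tau_1\in\mathbb R^3$ satisfy heterogeneity, and put $w=\tau_0\times\tau_1\ne0$. Euler's rigid-body vector field

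$$
(w_1z_2z_3,\ w_2z_1z_3,\ w_3z_1z_2)
$$

has zero divergence and conserves $\sum_i\tau_{yi}z_i^2$ for $y=0,1$. Its flow is therefore complete and preserves both Gaussian laws. For small positive times the flow is not the identity, although its derivative at the origin is. So it is not linear, and composing it with the decoder changes the concepts without changing the data.

The number of concepts is unaffected by this problem, as Proposition 1 shows. Theorems 1–3 give the order of accuracy and of sample size needed to establish that number from a fixed set of label values.
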